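# When the Minimum-Divergence Formula Holds in Zero-rate Quantum Hypothesis Testing with a Full-rank Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classical data and a positive alternative, the Stein's exponent of distributed testing at zero rate is the least relative entropy to the alternative among distributions with the null marginals. Sreekumar, Hirche, Cheng and Berta proved the quantum version of this formula for product alternatives, and disproved it for certain classical-quantum states under classical communication. We determine exactly when it holds with quantum messages, for an arbitrary null state and a full-rank alternative $\sigma$ on a finite-dimensional bipartite system. It holds if and only if the Connes cocycle $\hat\rho^{it}\sigma^{-it}$ of the minimizing state $\hat\rho$ is a product operator for every real $t$. In that case, $O(\log n)$ qubits from each party suffice for $n$ copies. Otherwise the exponent is strictly smaller, even with unlimited shared entanglement and zero-rate interaction, and we give a single-letter bound on the gap. As a consequence, for every full-rank alternative that is not a product, the formula fails for almost all null marginals. With classical messages, the criterion is still necessary, and it is sufficient for classical-quantum states.

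## I. Introduction

A tester who holds $n$ copies of a state, known to be either $\rho$ or $\sigma$, can make the type II error probability decay at rate $D(\rho\|\sigma)$ and no faster [4], [5]. Suppose instead that the state is shared by Alice and Bob, and that Alice can send only $o(n)$ bits or qubits to the tester, Charlie. For classical data and a positive alternative, Han [2] and Shalaby and Papamarcou [3] found the optimal exponent. Written for density operators, their answer is

$$
\theta_{\mathsf{SL}}(\rho):=\min\{D(\omega\|\sigma):\ \omega_A=\rho_A,\ \omega_B=\rho_B\}. \tag{1}
$$

Sreekumar, Hirche, Cheng and Berta [1] introduced the quantum problem. They showed that (1) remains the exponent when $\sigma=\sigma_A\otimes\sigma_B$. They also found classical-quantum (CQ) states for which classical messages fall short of it. The formula is therefore valid for two families that look unrelated: one is correlated but commutative, and the other is noncommutative but has an uncorrelated alternative. We ask what these families have in common, and which other pairs of states satisfy the formula.

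We answer this for every null state and every full-rank alternative. Let $\theta(\epsilon,\rho,\sigma)$ be the exponent with quantum messages and type I error probability at most $\epsilon\in(0,1)$, and let $\hat\rho$ be the minimizer in (1). Theorem 1 states that

$$
\theta(\epsilon,\rho,\sigma)=\theta_{\mathsf{SL}}(\rho)\quad\Longleftrightarrow\quad \hat\rho^{it}\sigma^{-it}\ \text{ has the form }u_t\otimes v_t\text{ for every }t\in\mathbb R. \tag{2}
$$

For achievability, we expand a likelihood-ratio test as a Fourier series in the operators $\hat\rho^{it}\sigma^{-it}$. When these factorize, Alice and Bob apply their own factors, controlled by short message registers, and Charlie combines the terms by one projection.

The converse follows the orbit $\hat\rho_t=\sigma^{it}\hat\rho\,\sigma^{-it}$. Complex interpolation shows that a test loses exponent if it rejects part of this orbit with exponentially small error. On the other hand, a zero-rate scheme with exponent $R$ must reject in this way every state $\tau$ with $\theta_{\mathsf{SL}}(\tau)<R$. Combining the two facts gives an upper bound (Theorem 2) that lies strictly below (1) unless every $\hat\rho_t$ is itself a minimizer. A differential equation then turns this property into the factorization in (2). The converse also covers interactive schemes with unlimited entanglement.

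The criterion shows that products are the only full-rank alternatives for which (1) holds for every null. It also leads to an explicit classification for two qubits with full-rank null marginals, in which exactly one further family appears. We do not determine the exponent when the criterion fails.

### A. Related Work

The closest work is [1], whose results we recall in Section II-A. Classically, interaction does not improve the zero-rate exponent for a positive alternative [6]. The converses in [3] and in [1, Theorem 3(i)] use blowing-up lemmas, the latter under a commutativity assumption. Beigi and Tomamichel [7] have since proved fully quantum blowing-up lemmas for channel coding by polynomial approximation. We use an estimate on harmonic measure instead. The idea of exploiting the regularity of a protocol's acceptance probability along a one-parameter family of sources goes back to Razborov [8].

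Criterion (2) is modelled on Petz's theorem [9]: a subalgebra preserves the relative entropy of two faithful states exactly when it contains their cocycle. The associated factorization theorem is in [10]. These results do not apply here, because zero-rate schemes do not form an algebra and need only be optimal asymptotically.

Our use of Hirschman's inequality [11] follows its use for recoverability in [12], [13]. Tests assembled from pairs of eigenprojections of the two hypotheses appear in [14], and the coherent implementation of a sum of operators is from [15].

Section II formulates the problem and Section III states the results. Section IV and the Appendix contain the proofs, and Section V discusses what remains open.

### B. Notation

All spaces are finite dimensional, $d_A,d_B\ge2$, and logarithms are natural. Powers and logarithms of a positive semi-definite operator are taken on its support. In particular, $\omega^{it}$ at $t=0$ is the support projection of $\omega$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $[x]_+=\max\{x,0\}$. We write

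$$
D(\omega\|\sigma)=\operatorname{Tr}[\omega(\log\omega-\log\sigma)],\qquad D_{1+s}(\omega\|\sigma)=\tfrac1s\log\operatorname{Tr}[\omega^{1+s}\sigma^{-s}].
$$

The set of states with the same marginals as $\omega$ is $\mathcal D(\omega)$. For a test $0\le T\le I$ on $A^nB^n$, we put $p_T(\omega)=\operatorname{Tr}[T\omega^{\otimes n}]$.

Finally, $\mathfrak l$ is the real space of Hermitian operators $H_A\otimes I+I\otimes H_B$. It has dimension $d_A^2+d_B^2-1$ and is a Lie algebra under $i[\cdot,\cdot]$.

## II. Problem Formulation

Alice holds $A^n$ and Bob holds $B^n$. The hypotheses are

$$
\mathsf H_0:\ \rho^{\otimes n},\qquad \mathsf H_1:\ \sigma^{\otimes n}.
$$

**Throughout, $\sigma>0$**, and we set $\Lambda=\log\|\sigma^{-1}\|\ge\log4$. The null $\rho$ is arbitrary unless stated otherwise. We consider three classes of schemes, the first two of which are from [1].

- *Quantum messages.* Alice applies a channel $A^n\to W_n$ with $\log|W_n|=o(n)$. Bob applies any channel to $B^n$. Charlie measures both outputs and decides.
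- *Classical messages.* This is the same, except that Alice's channel is a measurement.
- *Assisted schemes.* Bob acts as the tester. The parties share an arbitrary finite-dimensional state that is independent of the source. They exchange $o(n)$ qubits in total, over any number of rounds, with message lengths fixed in advance.

Let $\alpha_n$ and $\beta_n$ be the type I and type II error probabilities. The exponent of a class is the supremum of $\limsup_n-\frac1n\log\beta_n$ over its sequences of schemes with $\alpha_n\le\epsilon$ for all large $n$. We denote the three exponents by $\theta$, $\theta_{\mathsf C}$ and $\theta_{\mathsf E}$, respectively, and omit the arguments $(\epsilon,\rho,\sigma)$. By inclusion,

$$
\theta_{\mathsf C}\le\theta\le\theta_{\mathsf E}.
$$

Our schemes work for all large $n$, so the results are unchanged if $\liminf$ replaces $\limsup$.

The minimizer in (1) is unique by strict convexity. We call it the *information projection* of $\rho$ and denote it by $\hat\rho$. We define $\theta_{\mathsf{SL}}(\tau)$ and $\hat\tau$ in the same way for any state $\tau$, and put

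$$
\hat\rho_t:=\sigma^{it}\hat\rho\,\sigma^{-it}.
$$

### A. Existing Results

By [1, Theorem 1], $\theta=\theta_{\mathsf{SL}}(\rho)$ for product alternatives. When $\sigma$ commutes with the projections onto a product eigenbasis of the null marginals, [1, Theorem 3(i)] gives a multi-letter expression for $\theta_{\mathsf C}$.

The counterexample [1, Proposition 7] has null $\frac I2\otimes\psi$, with $\psi$ a pure qubit state, and a CQ alternative with conditional states $\sigma_0,\sigma_1$. It shows that

$$
\theta_{\mathsf{SL}}(\rho)-\theta_{\mathsf C}\ \ge\ \tfrac12D(\psi\|\sigma_0)+\tfrac12D(\psi\|\sigma_1)-D(\psi\|\sigma_0\#\sigma_1), \tag{3}
$$

where $\#$ is the matrix geometric mean. The right side is positive in some instances, but it vanishes whenever $\sigma_0$ and $\sigma_1$ commute.

Some support assumption on $\sigma$ is needed in what follows, since without one the exponent can exceed (1) [1, Example 8].

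## III. Main Results

**Theorem 1 (Exact criterion).** *Let $\sigma>0$, let $\rho$ be arbitrary, and let $\epsilon\in(0,1)$. Then $\theta\le\theta_{\mathsf E}\le\theta_{\mathsf{SL}}(\rho)$, and the following are equivalent:*

*(i) $\theta=\theta_{\mathsf{SL}}(\rho)$.*

*(ii) $\theta_{\mathsf E}=\theta_{\mathsf{SL}}(\rho)$.*

*(iii) $\theta_{\mathsf{SL}}(\hat\rho_t)=\theta_{\mathsf{SL}}(\rho)$ for all $t\in\mathbb R$.*

*(iv) $\hat\rho^{it}\sigma^{-it}$ is a product operator for all $t\in\mathbb R$.*

*(v) For some $\omega\in\mathcal D(\rho)$, the operator $\omega^{it}\sigma^{-it}$ is a product for all $t\in\mathbb R$.*

*When these hold, the exponent is attained with $\alpha_n\to0$ by one message of $O(\log n)$ qubits from each party, without shared entanglement. If in addition the $A$-factors in (iv) are diagonal in one orthonormal basis, then $\theta_{\mathsf C}=\theta_{\mathsf{SL}}(\rho)$.*

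The converse half of Theorem 1 rests on the following bound.

**Theorem 2 (Single-letter bound on the gap).** *Let $\sigma>0$, let $\rho$ be arbitrary, and let $\epsilon\in(0,1)$.*

*(i) The number $R=\theta_{\mathsf E}$ satisfies*

$$
R+\frac1{512\Lambda^3}\int_{\mathbb R}\frac{[R-\theta_{\mathsf{SL}}(\hat\rho_t)]_+^3}{\sinh^2(\pi t)}\,dt\ \le\ \theta_{\mathsf{SL}}(\rho). \tag{4}
$$

*(ii) The number $R=\theta_{\mathsf C}$ also satisfies (4) with $\hat\rho_t$ replaced by $(\hat\rho_t)_A\otimes\rho_B$.*

The left side of (4) increases with $R$, so (4) is an upper bound on the exponent in terms of single-copy quantities. We have not optimized the constant.

**Remark 3 (The known families).** For a product alternative, condition (v) holds with $\omega=\rho_A\otimes\rho_B$.

If $\hat\rho$ commutes with $\sigma$, Lemma 10 below gives $\hat\rho^{it}\sigma^{-it}=e^{itH_A}P_A\otimes e^{itH_B}P_B$. Hence $\theta_{\mathsf C}=\theta_{\mathsf E}=\theta_{\mathsf{SL}}(\rho)$. This covers the hypothesis of [1, Theorem 3(i)] when $\sigma>0$. Indeed, pinching in the product eigenbasis fixes $\sigma$ and preserves $\mathcal D(\rho)$, so it fixes $\hat\rho$ by data processing and uniqueness. In particular, assisted schemes do not improve on [2], [3] for classical data with a positive alternative.

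For full-rank marginals, the criterion becomes a finite test and a factorization of Fisher–Neyman type.

**Corollary 4 (Factorization).** *Let $\sigma,\rho_A,\rho_B>0$, and put $H=\log\hat\rho-\log\sigma$ and $\partial=i[\log\sigma,\cdot\,]$. The conditions of Theorem 1 are equivalent to each of the following:*

*(a) $\partial^kH\in\mathfrak l$ for $1\le k\le d_A^2+d_B^2-1$.*

*(b) There are positive definite $a,a'$ on $A$, $b,b'$ on $B$ and $\kappa$ on $AB$ such that $\kappa$ commutes with both $a\otimes b$ and $a'\otimes b'$, and*

$$
\sigma=(a\otimes b)\,\kappa,\qquad (a'\otimes b')\,\kappa\in\mathcal D(\rho).
$$

The two known families are the extremes of (b). Product alternatives have $\kappa=I$, and the commuting case has $\kappa=\sigma$. The next result describes how rarely (b) holds. We write $F$ for the swap operator.

**Corollary 5 (Rigidity).** *Let $\sigma>0$ and $\epsilon\in(0,1)$.*

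*(i) If $\sigma$ is not a product, then $\theta_{\mathsf E}<\theta_{\mathsf{SL}}(\rho)$ whenever $(\rho_A,\rho_B)$ lies outside a set of Lebesgue measure zero. Hence $\theta=\theta_{\mathsf{SL}}(\rho)$ for all $\rho$ if and only if $\sigma$ is a product.*

*(ii) For almost every $\sigma$, we have $\theta_{\mathsf E}<\theta_{\mathsf{SL}}(\rho)$ for every $\rho$ with full-rank marginals and $(\rho_A,\rho_B)\ne(\sigma_A,\sigma_B)$.*

*(iii) For two qubits and $\rho_A,\rho_B>0$, we have $\theta=\theta_{\mathsf{SL}}(\rho)$ if and only if at least one of the following holds:*

- *$\sigma$ is a product;*
- *$\hat\rho$ commutes with $\sigma$;*
- *after a change of basis on $B$, $\rho_A=\rho_B$ and $\sigma\propto e^{JF}(a\otimes a)$ for some $J\in\mathbb R$ and $a>0$.*

The alternatives in the third family are the thermal states of two spins with Heisenberg coupling in a common magnetic field.

### A. Classical versus quantum messages

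Since $\theta_{\mathsf C}\le\theta\le\theta_{\mathsf{SL}}(\rho)$, the criterion is necessary for $\theta_{\mathsf C}=\theta_{\mathsf{SL}}(\rho)$. For CQ states it is also sufficient.

**Corollary 6 (CQ states).** *Let $\epsilon\in(0,1)$ and*

$$
\rho=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_x,\qquad \sigma=\sum_x\tilde p_X(x)|x\rangle\langle x|\otimes\sigma_x>0.
$$

*Then $\hat\rho=\sum_xp_X(x)|x\rangle\langle x|\otimes\omega_x$ for some states $\omega_x$. Each of $\theta_{\mathsf C},\theta,\theta_{\mathsf E}$ equals $\theta_{\mathsf{SL}}(\rho)$ if and only if, for every $t$, the operators $\omega_x^{it}\sigma_x^{-it}$ with $p_X(x)>0$ agree up to phases. If $\rho_B=\psi$ is pure, this says that $\sigma_x^{it}\psi\sigma_x^{-it}$ is the same for all such $x$.*

This settles every instance of the family in (3). The Bloch vector of $\sigma_x^{it}\psi\sigma_x^{-it}$ rotates uniformly. Unless it is constant, its motion determines the angular velocity vector, and hence $\sigma_x$. The gap is therefore strictly positive except when $\sigma_0=\sigma_1$ or $\psi$ is a common eigenstate. This includes instances with commuting $\sigma_0,\sigma_1$, where (3) detects no gap.

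Beyond CQ states, the quantum messages in Theorem 1 cannot always be made classical.

**Example 7 (Exchange coupling).** Let $d_A=d_B$, let $a>0$ be a state, and let $\psi$ be a pure state that is not an eigenstate of $a$. Take $\rho=\psi\otimes\psi$ and $\sigma=e^{JF}(a\otimes a)/N_J$, where $N_J$ normalizes the trace. Then $\hat\rho=\rho$, and $\hat\rho^{it}\sigma^{-it}$ is a multiple of $\psi a^{-it}\otimes\psi a^{-it}$. Thus, for every $J$,

$$
\theta=\theta_{\mathsf{SL}}(\rho)=2D(\psi\|a)+\log N_J-J.
$$

If $J\ge0$, then $\sigma\le e^J(a\otimes a)/N_J$. Two local Stein tests then give $\theta_{\mathsf C}=\theta_{\mathsf{SL}}(\rho)$.

If $J<0$, put $\psi_t=a^{it}\psi a^{-it}$. Then

$$
\theta_{\mathsf{SL}}(\psi_t\otimes\psi)=\theta_{\mathsf{SL}}(\rho)+J\,(1-\operatorname{Tr}[\psi_t\psi]),
$$

which is smaller than $\theta_{\mathsf{SL}}(\rho)$ on a nonempty open set of $t$. Theorem 2(ii) gives $\theta_{\mathsf C}<\theta_{\mathsf{SL}}(\rho)$.

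## IV. Proofs

Each lemma is stated where it is first needed. Lemma 10 is proved in the Appendix, and the others in Section IV-F.

### A. Proof of Theorem 1

The inequality $\theta_{\mathsf E}\le\theta_{\mathsf{SL}}(\rho)$ follows from Theorem 2, whose proof does not use Theorem 1. It gives (i)$\Rightarrow$(ii), and (iv)$\Rightarrow$(v) is immediate. It remains to prove (v)$\Rightarrow$(i) and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

**Achievability, (v)$\Rightarrow$(i).** Let $\omega$ be as in (v), and put $r=D(\omega\|\sigma)\ge\theta_{\mathsf{SL}}(\rho)$. We show that $r$ is achievable.

**Lemma 8 (Normalized factors).** *Under (v), there are contractions $u_t,v_t$ with $\omega^{it}\sigma^{-it}=e^{itr}u_t\otimes v_t$ such that $\operatorname{Tr}[\rho_Au_t]$ and $\operatorname{Tr}[\rho_Bv_t]$ are both $1+O(t^2)$ as $t\to0$.*

**Lemma 9 (Filter).** *Let $0<\delta<x_0$. There are $h,\gamma>0$ and a probability distribution $(c_k)_{k\in\mathbb Z}$ with $c_k\le\gamma e^{-\sqrt{|k|}/\gamma}$ such that $f(x)=\sum_kc_ke^{ikhx}$ vanishes for $\delta\le|x|\le x_0$.*

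*Step 1: a test made of product operators.* Take the spectral decompositions $\omega^{\otimes n}=\sum_{\mu>0}\mu\Pi_\mu$ and $\sigma^{\otimes n}=\sum_\nu\nu Q_\nu$. The numbers $x_{\mu\nu}=\frac1n\log\frac\mu\nu-r$ lie in an interval $[-x_0,x_0]$ that does not depend on $n$. Fix $\delta\in(0,x_0)$, apply Lemma 9, and set

$$
U_k=u_{kh/n}^{\otimes n},\qquad V_k=v_{kh/n}^{\otimes n},\qquad L=\sum_kc_k\,U_k\otimes V_k=\sum_{\mu,\nu}f(x_{\mu\nu})\,\Pi_\mu Q_\nu .
$$

We have $|f|\le1$, and $f(x_{\mu\nu})\neq0$ implies $\nu\le\mu e^{-n(r-\delta)}$. Therefore

$$
\operatorname{Tr}[L\sigma^{\otimes n}L^\dagger]=\sum_{\mu,\nu}|f(x_{\mu\nu})|^2\,\nu\operatorname{Tr}[\Pi_\mu Q_\nu]\le e^{-n(r-\delta)}. \tag{5}
$$

*Step 2: local typical projections.* For fixed $k$, Lemma 8 gives $\operatorname{Tr}[\rho_A^{\otimes n}U_k]=(1+O(n^{-2}))^n\to1$. Since $U_k$ is a contraction,

$$
\operatorname{Tr}\big[\rho_A^{\otimes n}(U_k-I)(U_k-I)^\dagger\big]\le2-2\operatorname{Re}\operatorname{Tr}[\rho_A^{\otimes n}U_k]\to0.
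$$

Let $\Gamma_A=\sum_kc_k(U_k-I)(U_k-I)^\dagger$, and define $\Gamma_B$ in the same way from $V_k$. By dominated convergence,

$$
g_n:=\tfrac1n+\operatorname{Tr}[\rho_A^{\otimes n}\Gamma_A]+\operatorname{Tr}[\rho_B^{\otimes n}\Gamma_B]\to0.
$$

Let $S_A,S_B$ be the spectral projections of $\Gamma_A,\Gamma_B$ for the interval $[0,\sqrt{g_n}]$, and let $S=S_A\otimes S_B$. Markov's inequality and the union bound give $\operatorname{Tr}[\rho^{\otimes n}S]\ge1-\sqrt{g_n}$.

Put $E_k^A=S_A(U_k-I)$ and $E_k^B=S_B(V_k-I)$. Both have norm at most $2$. Also $c_k\|E_k^A\|^2\le\|S_A\Gamma_AS_A\|\le\sqrt{g_n}$, and likewise for $B$. Since $\sum_kc_k^{2/3}<\infty$, dominated convergence gives

$$
\eta:=\Big(\tfrac1n+\sum_kc_k^{2/3}\big(\|E_k^A\|^2+\|E_k^B\|^2\big)\Big)^{1/4}\to0,\qquad \|SL-S\|\to0. \tag{6}
$$

*Step 3: the scheme.* Let $\mathcal K=\{k:|k|\le n^3\}$ and $L'=\sum_{k\in\mathcal K}c_kU_k\otimes V_k$. By Lemma 9, $\|L-L'\|$ decays faster than any exponential in $n$. For $k\in\mathcal K$ and an extra symbol $*$, define

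$$
X_*=S_A,\quad X_k=\eta^{-1}c_k^{1/3}E_k^A,\qquad Y_*=S_B,\quad Y_k=\eta^{-1}c_k^{1/3}E_k^B.
$$

By (6), $\sum_jX_j^\dagger X_j\le(1+\eta^2)I$. Hence there is an operator $X_\perp$ for which

$$
\phi\mapsto(1+\eta^2)^{-1/2}\sum_{j\in\mathcal K\cup\{*\}}|j\rangle\otimes X_j\phi+|\!\perp\rangle\otimes X_\perp\phi
$$

is an isometry. Alice applies it and sends the first register, which has dimension $2n^3+3$. Bob does the same with the $Y_j$. Charlie accepts $\mathsf H_0$ if the projection onto the vector

$$
|\chi\rangle=\sum_{k\in\mathcal K}\Big(c_k|{*},{*}\rangle+\eta c_k^{2/3}\big(|k,{*}\rangle+|{*},k\rangle\big)+\eta^2c_k^{1/3}|k,k\rangle\Big)
$$

succeeds. We have $\|\chi\|\to1$, again because $\sum_kc_k^{2/3}<\infty$. The coefficients of $\chi$ are real and satisfy

$$
\sum_{j,l}\chi_{jl}\,X_j\otimes Y_l=\sum_{k\in\mathcal K}c_k(S_A+E_k^A)\otimes(S_B+E_k^B)=SL'.
$$

An input state $\xi$ is therefore accepted with probability

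$$
\frac{\operatorname{Tr}[SL'\xi L'^\dagger S]}{(1+\eta^2)^2\|\chi\|^2}.
$$

For $\xi=\rho^{\otimes n}$ this tends to $1$ by (6). For $\xi=\sigma^{\otimes n}$ it is at most $(1+o(1))e^{-n(r-\delta)}$ by (5). The message dimension does not depend on $\delta$. Letting $\delta\to0$ sufficiently slowly with $n$ achieves the exponent $r$ with $\alpha_n\to0$.

*Step 4: diagonal factors.* Suppose that all $u_t$ are diagonal in a basis $\{|x\rangle\}$. Then $L=\sum_{x^n}|x^n\rangle\langle x^n|\otimes L_{x^n}$, where

$$
L_{x^n}=\sum_kc_k\langle x^n|U_k|x^n\rangle V_k
$$

is a contraction that depends only on the type of $x^n$. Alice measures $x^n$ and sends its type. Charlie receives $B^n$ and applies the test $L_{x^n}^\dagger L_{x^n}$. The overall test is $L^\dagger L\ge L^\dagger SL$. Thus (5) bounds $\beta_n$ as before, and (6) gives $\alpha_n\to0$.

**Converse, (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).**

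**Lemma 10 (Information projections).** *The function $\theta_{\mathsf{SL}}$ is upper semicontinuous. Moreover, let $P_A,P_B$ be the support projections of the marginals of a state $\tau$, and let $P=P_A\otimes P_B$. Then $\tau=\hat\tau$ if and only if $\tau$ has support $P$ and*

$$
\log\tau-P(\log\sigma)P=H_A\otimes P_B+P_A\otimes H_B
$$

*for some Hermitian $H_A,H_B$ supported on $P_A,P_B$.*

Since $D(\hat\rho_t\|\sigma)=D(\hat\rho\|\sigma)$, we always have $\theta_{\mathsf{SL}}(\hat\rho_t)\le\theta_{\mathsf{SL}}(\rho)$. By Lemma 10, the set of $t$ where this inequality is strict is open. Under (ii), the integral in (4) vanishes, so this set is empty. This proves (iii).

Now assume (iii). Then each $\hat\rho_t$ is its own information projection. Let $P_t=\sigma^{it}P_0\sigma^{-it}$ be its support projection. Lemma 10 gives $P_t=P_{A,t}\otimes P_{B,t}$ and

$$
H_t:=\log\hat\rho_t-P_t(\log\sigma)P_t=H_{A,t}\otimes P_{B,t}+P_{A,t}\otimes H_{B,t}.
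$$

The rank of $P_{B,t}$ equals $\|\operatorname{Tr}_BP_t\|$, so it is continuous in $t$ and hence constant. The same holds for $P_{A,t}$. If we normalize $\operatorname{Tr}H_{B,t}=0$, all four local operators are obtained from partial traces of $P_t$ and $H_t=\sigma^{it}H_0\sigma^{-it}$. They are therefore smooth in $t$.

Let $\Omega_t=\sigma^{it}\hat\rho^{-it}$. It satisfies $\Omega_t=P_t\Omega_t$ and $\Omega_t\log\hat\rho=(\log\hat\rho_t)\Omega_t$. Also $\dot P_tP_t=i(I-P_t)(\log\sigma)P_t$. It follows that

$$
\dot\Omega_t=i\big((\log\sigma)P_t-\log\hat\rho_t\big)\Omega_t=(\dot P_tP_t-iH_t)\,\Omega_t=(G_{A,t}\otimes I+I\otimes G_{B,t})\,\Omega_t,
$$

where $G_{A,t}=\dot P_{A,t}P_{A,t}-iH_{A,t}$, and $G_{B,t}$ is defined in the same way.

Solve $\dot x_t=G_{A,t}x_t$ and $\dot y_t=G_{B,t}y_t$ with initial values $P_{A,0}$ and $P_{B,0}$. Then $x_t\otimes y_t$ solves the same linear initial value problem as $\Omega_t$, so the two coincide. Taking adjoints gives (iv). ∎

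### B. Proof of Theorem 2

We call $T$ an *assisted product test* if

$$
T=\operatorname{Tr}_{A'B'}[(I\otimes\Psi)(M\otimes N)]
$$

for a state $\Psi$ on $A'B'$ and operators $0\le M\le I$ on $A^nA'$ and $0\le N\le I$ on $B^nB'$. We need three lemmas.

**Lemma 11 (Change of coupling).** *Let $T$ be an assisted product test, let $\tau$ be a state, and let $\omega\in\mathcal D(\tau)$ and $\delta\in(0,1)$. Put $\omega_z=z\omega+(1-z)\tau_A\otimes\tau_B$. Then*

$$
\tfrac1{16}\,p_T(\tau)^2\le\max_{1-\delta\le z\le1}p_T(\omega_z)^{\delta/\pi}.
$$

**Lemma 12 (Interpolation).** *Let $0\le T\le I$, let $\omega$ be a state, let $s>0$, and put $\vartheta=s/(1+s)$. Define*

$$
\omega_{s,t}=\frac{\sigma^{it-s/2}\,\omega^{1+s}\,\sigma^{-it-s/2}}{\operatorname{Tr}[\omega^{1+s}\sigma^{-s}]},\qquad k_s(t)=\frac{\sin\pi\vartheta}{(1+s)\big(\cosh\frac{2\pi t}{1+s}-\cos\pi\vartheta\big)}.
$$

*Then $\int k_s=1-\vartheta$, and*

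$$
\log p_T(\omega)\le\vartheta\big(nD_{1+s}(\omega\|\sigma)+\log p_T(\sigma)\big)+\int_{\mathbb R}k_s(t)\log p_T(\omega_{s,t})\,dt. \tag{7}
$$

**Lemma 13 (Forced rejection).** *Let $T$ be an assisted product test with $p_T(\sigma)\le e^{-nR}$, where $R\le\Lambda$. Then every state $\tau$ satisfies*

$$
p_T(\tau)\le4\exp\Big(-\frac{n\,[R-\theta_{\mathsf{SL}}(\tau)]_+^3}{256\pi\Lambda^3}\Big). \tag{8}
$$

**Part (i).** Fix $R<\theta_{\mathsf E}$. Along a subsequence, there are assisted schemes that use $q_n=o(n)$ qubits and have $\alpha_n\le\epsilon$ and $\beta_n\le e^{-nR}$.

By teleportation [16], we may replace the messages by $2q_n$ classical bits and add EPR pairs to the shared state. Once a transcript is fixed, each party's action is a completely positive, trace non-increasing map on its own systems. The event that this transcript occurs and Bob accepts is therefore described by an assisted product test. Choosing the transcript for which this event is most likely under $\mathsf H_0$ gives a test $T_n$ with

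$$
p_{T_n}(\rho)\ge(1-\epsilon)4^{-q_n}=e^{-o(n)},\qquad p_{T_n}(\sigma)\le e^{-nR}.
$$

Since $\rho\le e^\Lambda\sigma$, these inequalities force $R\le\Lambda$.

By Lemma 10, $\rho_A\otimes\rho_B\le\gamma\hat\rho$ for some constant $\gamma$. Apply Lemma 11 with $\tau=\rho$ and $\omega=\hat\rho$. For $z\in[1-\delta,1]$ we have $\omega_z\le(1+\gamma\delta)\hat\rho$, so

$$
p_{T_n}(\hat\rho)\ge(1+\gamma\delta)^{-n}\big(p_{T_n}(\rho)^2/16\big)^{\pi/\delta}.
$$

As $\delta$ is arbitrary, $\frac1n\log p_{T_n}(\hat\rho)\to0$.

Now apply (7) with $\omega=\hat\rho$, and bound the integrand by (8). Dividing by $n\vartheta$ and letting $n\to\infty$ at fixed $s$ gives

$$
R+\frac1{256\pi\Lambda^3}\int_{\mathbb R}\frac{k_s(t)}{\vartheta}\,[R-\theta_{\mathsf{SL}}(\omega_{s,t})]_+^3\,dt\le D_{1+s}(\hat\rho\|\sigma).
$$

As $s\downarrow0$, the right side tends to $\theta_{\mathsf{SL}}(\rho)$, and $\omega_{s,t}\to\hat\rho_t$. For $t\ne0$,

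$$
\frac{k_s(t)}{\vartheta}\to\frac{\pi}{2\sinh^2(\pi t)}.
$$

Fatou's lemma and the upper semicontinuity of $\theta_{\mathsf{SL}}$ give (4) for this $R$. Monotone convergence extends it to $R=\theta_{\mathsf E}$.

**Part (ii).** Fix $R<\theta_{\mathsf C}$. Selecting one classical message as above gives a test $T_n=M_n\otimes N_n$ with no shared state. Since $\operatorname{Tr}[N_n\rho_B^{\otimes n}]\ge p_{T_n}(\rho)$, every state $\tau$ satisfies

$$
p_{T_n}(\tau)\le\operatorname{Tr}[M_n\tau_A^{\otimes n}]\le\frac{p_{T_n}(\tau_A\otimes\rho_B)}{p_{T_n}(\rho)}.
$$

Thus (8) holds with $\theta_{\mathsf{SL}}(\tau_A\otimes\rho_B)$ in place of $\theta_{\mathsf{SL}}(\tau)$, up to a factor $e^{o(n)}$ that does not depend on $\tau$. The rest of the argument is unchanged. ∎

### C. Proof of Corollary 4

Define

$$
\mathfrak g=\{G\in\mathfrak l:\ \sigma^{it}G\sigma^{-it}\in\mathfrak l\ \text{ for all }t\}.
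$$

This is a Lie subalgebra of $\mathfrak l$ that contains $I$ and is invariant under $\partial$. By Lemma 10, $\hat\rho>0$ and $H\in\mathfrak l$. Since $\log\hat\rho_t-\log\sigma=\sigma^{it}H\sigma^{-it}$, the same lemma shows that

$$
\text{condition (iii) of Theorem 1}\iff H\in\mathfrak g. \tag{9}
$$

We have $\sigma^{it}H\sigma^{-it}=e^{t\partial}H$, so $H\in\mathfrak g$ if and only if every $\partial^kH$ lies in $\mathfrak l$. Under (a), the vectors $\partial^kH$ with $0\le k\le\dim\mathfrak l$ lie in $\mathfrak l$ and are linearly dependent. Their span is then $\partial$-invariant. Hence (a) is equivalent to $H\in\mathfrak g$.

For (b), write

$$
\log\sigma=K+Z,\qquad K\in\mathfrak g,\quad Z\perp\mathfrak g, \tag{10}
$$

with orthogonality in the Hilbert–Schmidt sense. We claim that $Z$ commutes with $\mathfrak g$. For $G\in\mathfrak g$, the operator $i[Z,G]=\partial G-i[K,G]$ lies in $\mathfrak g$. It is also orthogonal to every $G'\in\mathfrak g$, because

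$$
\operatorname{Tr}\big[G'\,i[Z,G]\big]=\operatorname{Tr}\big[Z\,i[G,G']\big]=0. \tag{11}
$$

So it vanishes, as claimed.

If $H\in\mathfrak g$, it follows that $\sigma=e^Ke^Z$ and $\hat\rho=e^{K+H}e^Z$. This is (b) with $\kappa=e^Z$. Conversely, under (b), the state $\omega=(a'\otimes b')\kappa$ satisfies $\omega^{it}\sigma^{-it}=a'^{\,it}a^{-it}\otimes b'^{\,it}b^{-it}$, which is (v). ∎

### D. Proof of Corollary 5

The algebra $\mathfrak g$ and the decomposition (10) depend only on $\sigma$. Let $\mathfrak g_0$ be the traceless part of $\mathfrak g$.

**Part (i).** If $\mathfrak g=\mathfrak l$, then $Z$ commutes with all local operators. It is then a scalar, and $\sigma$ is a product.

Otherwise, $\dim\mathfrak g_0<d_A^2+d_B^2-2$, which is the dimension of the set of pairs of marginals. By (9), every full-rank pair that satisfies the criterion consists of the marginals of $e^{\log\sigma+G}/\operatorname{Tr}e^{\log\sigma+G}$ for some $G\in\mathfrak g_0$. These pairs form a smooth image of a space of lower dimension, so they have measure zero. The pairs with a singular marginal also have measure zero. The last assertion now follows from Remark 3.

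**Part (ii).** Call a Hermitian operator $Q$ *rigid* if the only $G\in\mathfrak l$ with $i[Q,G]\in\mathfrak l$ are scalars. If $\log\sigma$ is rigid, then $\mathfrak g=\mathbb RI$. By (9), the criterion then forces $\hat\rho=\sigma$.

Rigidity says that a matrix depending linearly on $Q$ has full column rank. If one traceless $Q$ is rigid, then almost every traceless $Q$ is. Since $Q\mapsto e^Q/\operatorname{Tr}e^Q$ is a diffeomorphism from the traceless Hermitian operators onto the full-rank states, one example suffices.

By symmetry, assume $d_A\le d_B$, and let $m=d_A^2-1\ge3$. Let $X_1,\dots,X_m$ be an orthonormal basis of the traceless Hermitian operators on $A$. Choose orthonormal traceless Hermitian operators $Y_1,\dots,Y_m$ on $B$ such that $Y_1$ is diagonal with distinct entries, while $Y_2$ has zero diagonal and no other zero entry. Only scalars commute with both $Y_1$ and $Y_2$. Set

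$$
Q=\sum_{j=1}^mj\,X_j\otimes Y_j.
$$

Then $Q\perp\mathfrak l$, and the calculation in (11) gives $i[Q,G]\perp\mathfrak l$ for all $G\in\mathfrak l$. So $i[Q,G]\in\mathfrak l$ implies that conjugation by the product unitary $e^{itG}$ fixes $Q$. The operator Schmidt coefficients of $Q$ are distinct, so this conjugation fixes each $X_j$ and $Y_j$ up to a sign. By continuity in $t$, the signs are positive. Hence $G$ is a scalar, and $Q$ is rigid.

**Part (iii).** Suppose $H\in\mathfrak g$ and $\sigma$ is not a product. If $\mathfrak g$ is abelian, then $H$ commutes with $K$ and $Z$, so $\hat\rho$ commutes with $\sigma$.

Otherwise, $\mathfrak g_0$ is a non-abelian subalgebra of the compact Lie algebra $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. It therefore contains a subalgebra $\mathfrak d\cong\mathfrak{su}(2)$. The projection of $\mathfrak d$ to each summand is zero or an isomorphism. If one projection were zero, $Z$ would commute with all operators on one qubit. Then $Z\in\mathfrak l$, and $\sigma$ would be a product.

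So $\mathfrak d$ is the graph of an automorphism of $\mathfrak{su}(2)$, which is necessarily inner. After a change of basis on $B$, the algebra $\mathfrak d$ consists of the operators $G\otimes I+I\otimes G$ with $G$ traceless. This subalgebra is maximal, because it acts irreducibly on its orthogonal complement in $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. Since $\mathfrak g\neq\mathfrak l$, we get $\mathfrak g_0=\mathfrak d$.

The commutant of $\mathfrak d$ is spanned by $I$ and $F$, so (10) gives $\sigma\propto e^{JF}(a\otimes a)$. Moreover, $\hat\rho=e^{\log\sigma+H}$ commutes with $F$, so $\rho_A=\rho_B$.

Conversely, Remark 3 covers the first two cases. In the third, $\hat\rho$ commutes with $F$ by uniqueness. Hence $H=G\otimes I+I\otimes G$ for some $G$. Conjugation by $\sigma^{it}$ replaces $G$ by $a^{it}Ga^{-it}$, so $H\in\mathfrak g$. ∎

### E. Proof of Corollary 6

Dephasing $A$ in the basis $\{|x\rangle\}$ fixes $\sigma$, preserves $\mathcal D(\rho)$, and does not increase relative entropy. By uniqueness it fixes $\hat\rho$, which is therefore CQ. Consequently,

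$$
\hat\rho^{it}\sigma^{-it}=\sum_{x:\,p_X(x)>0}\Big(\frac{p_X(x)}{\tilde p_X(x)}\Big)^{it}|x\rangle\langle x|\otimes\omega_x^{it}\sigma_x^{-it}.
$$

Each block has norm one, so the sum is a product exactly when the blocks agree up to phases. Its $A$-factor is then diagonal, and Theorem 1 applies to all three exponents. If $\rho_B=\psi$ is pure, then $\omega_x=\psi$ for every $x$ in the sum, which gives the last assertion. ∎

### F. Proof of Lemmas

**1) Proof of Lemma 8.** Let $C_t=\omega^{it}\sigma^{-it}$. The support projection $C_0$ of $\omega$ is a product. It therefore equals $P_A\otimes P_B$, where $P_A,P_B$ are the support projections of $\rho_A,\rho_B$.

Put $\lambda(t)=\operatorname{Tr}[(\rho_A\otimes\rho_B)C_t]$. Since $C_t$ is a product,

$$
\lambda(t)\,C_t=\operatorname{Tr}_B[(I\otimes\rho_B)C_t]\otimes\operatorname{Tr}_A[(\rho_A\otimes I)C_t].
$$

Differentiating at $t=0$ shows that $\dot C_0$ has the form $G_A\otimes P_B+P_A\otimes G_B$. Its expectation is thus the same in every state of $\mathcal D(\rho)$. Hence $\dot\lambda(0)=\operatorname{Tr}[\omega\dot C_0]=ir$, and $e^{-itr}\lambda(t)=1+O(t^2)$.

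Since $\|C_t\|=1$, we may write $e^{-itr}C_t=u_t\otimes v_t$ with $\|u_t\|=\|v_t\|=1$ and $\operatorname{Tr}[\rho_Bv_t]\ge0$. The numbers $\operatorname{Tr}[\rho_Au_t]$ and $\operatorname{Tr}[\rho_Bv_t]$ have modulus at most one, and their product is $1+O(t^2)$. The second is nonnegative, so it equals $1+O(t^2)$. The first then does too. ∎

**2) Proof of Lemma 9.** Let $\xi_j,\xi_j'$ be independent and uniform on $[-1,1]$. The variable $\sum_{j\ge1}\frac\delta{4j^2}(\xi_j+\xi_j')$ has modulus at most $\delta\pi^2/12<\delta$. Its characteristic function is

$$
\varphi(y)=\prod_{j\ge1}\Big(\frac{\sin(\delta y/4j^2)}{\delta y/4j^2}\Big)^2\ge0.
$$

Every factor is at most one, and those with $j^2\le\delta|y|/(4e)$ are at most $e^{-2}$. Thus $\varphi$ decays exponentially in $\sqrt{|y|}$, and the variable has a smooth density.

The $2x_0$-periodization of this density vanishes for $\delta\le|x|\le x_0$. Its Fourier coefficients are proportional to $\varphi(kh)$, where $h=\pi/x_0$. Take $c_k=\varphi(kh)/\sum_l\varphi(lh)$. ∎

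**3) Proof of Lemma 11.** Put $q=p_T(\tau_A\otimes\tau_B)$. We bound $q$ from below and then from above.

*Lower bound.* Let $v$ purify $\tau^{\otimes n}\otimes\Psi$, and define

$$
\bar M=\operatorname{Tr}_{A^n}[(\tau_A^{\otimes n}\otimes I)M],\qquad \bar N=\operatorname{Tr}_{B^n}[(\tau_B^{\otimes n}\otimes I)N].
$$

Then $q=\operatorname{Tr}[\Psi(\bar M\otimes\bar N)]$. For $\eta>0$, let $Q$ be the spectral projection of $\bar N$ for $(\eta,\infty)$. It acts on $B'$ and satisfies $Q\le\bar N/\eta$. Since $\sqrt M$ and $\sqrt N$ are commuting contractions,

$$
\sqrt{p_T(\tau)}=\|\sqrt M\sqrt Nv\|\le\|\sqrt MQv\|+\|\sqrt N(I-Q)v\|.
$$

The squares of the last two terms are

$$
\operatorname{Tr}[\Psi(\bar M\otimes Q)]\le q/\eta,\qquad \operatorname{Tr}[\Psi_{B'}(I-Q)\bar N(I-Q)]\le\eta.
$$

Optimizing over $\eta$ gives $\sqrt{p_T(\tau)}\le2q^{1/4}$, that is, $q\ge p_T(\tau)^2/16$.

*Upper bound.* The polynomial $\Phi(z)=\operatorname{Tr}[T\omega_z^{\otimes n}]$ has $\Phi(0)=q$. We first show that $|\Phi(z)|\le1$ for all complex $|z|\le1$.

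On operators of $A^nA'$, consider the positive semi-definite form and the maps

$$
\langle X,Y\rangle=\operatorname{Tr}[(\tau_A^{\otimes n}\otimes\Psi_{A'})X^\dagger Y],\qquad \mathcal E_i(X)=I_{A_i}\otimes\operatorname{Tr}_{A_i}[\tau_{A_i}X].
$$

The $\mathcal E_i$ are commuting idempotents. They satisfy $\langle X,\mathcal E_iY\rangle=\langle\mathcal E_iX,\mathcal E_iY\rangle$, so they are symmetric for this form. Hence the operators

$$
M_{\mathcal S}=\prod_{i\in\mathcal S}(\mathrm{id}-\mathcal E_i)\prod_{i\notin\mathcal S}\mathcal E_i\,(M),\qquad \mathcal S\subseteq\{1,\dots,n\},
$$

are pairwise orthogonal and sum to $M$. Put

$$
M(z)=\prod_i\big(z\,\mathrm{id}+(1-z)\mathcal E_i\big)(M)=\sum_{\mathcal S}z^{|\mathcal S|}M_{\mathcal S}.
$$

The trace dual of $\mathcal E_i$ replaces the $i$th copy of $\omega$ by $\tau_A\otimes\tau_B$. Therefore $\Phi(z)=\operatorname{Tr}[(\omega^{\otimes n}\otimes\Psi)(M(z)\otimes N)]$. For $|z|\le1$, Cauchy–Schwarz gives

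$$
|\Phi(z)|^2\le\langle M(z),M(z)\rangle=\sum_{\mathcal S}|z|^{2|\mathcal S|}\langle M_{\mathcal S},M_{\mathcal S}\rangle\le\langle M,M\rangle\le1.
$$

We now use the two-constants theorem [17, Section 4.3]. It states that if a holomorphic function on a domain is bounded by $1$, and by $m\le1$ on a part of the boundary, then its modulus at an interior point is at most $m^w$. Here $w$ is the harmonic measure of that part, seen from the point.

Take the unit disc with the slit $[1-\delta,1)$ removed, and the point $0$. With $b(z)=4z/(1+z)^2$ and $b_0=b(1-\delta)$, the map $z\mapsto\sqrt{b_0-b(z)}$ sends this domain conformally onto the right half-plane. It sends $0$ to $\sqrt{b_0}$, and the two sides of the slit to the segment between $\pm i\sqrt{1-b_0}$. The harmonic measure of the slit is therefore

$$
w=\frac2\pi\arcsin\sqrt{1-b_0}=\frac2\pi\arcsin\frac{\delta}{2-\delta}\ge\frac\delta\pi.
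$$

Thus $q\le\max_{1-\delta\le z\le1}\Phi(z)^{\delta/\pi}$. Together with the lower bound, this proves the lemma. ∎

**4) Proof of Lemma 12.** Hirschman's inequality [11] states the following. If $G$ is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside it, then

$$
\log|G(\vartheta)|\le\frac{\sin\pi\vartheta}2\int_{\mathbb R}\Big(\frac{\log|G(iy)|}{\cosh\pi y-\cos\pi\vartheta}+\frac{\log|G(1+iy)|}{\cosh\pi y+\cos\pi\vartheta}\Big)dy.
$$

The two kernels have masses $1-\vartheta$ and $\vartheta$. For matrix-valued $G$, the same inequality holds with $\|\cdot\|_2$, as one sees by pairing $G(\zeta)$ with $G(\vartheta)$. We apply it to

$$
G(\zeta)=T^{1/2}\big(\sigma^{z/2}\omega^{(1-z)/2}\big)^{\otimes n},\qquad z=(1+s)\zeta-s.
$$

With $t=(1+s)y/2$, we have

$$
\|G(\vartheta)\|_2^2=p_T(\omega),\qquad \|G(1+iy)\|_2^2\le p_T(\sigma),\qquad \|G(iy)\|_2^2=e^{nsD_{1+s}(\omega\|\sigma)}\,p_T(\omega_{s,t}).
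$$

Changing variables from $y$ to $t$ and using $(1-\vartheta)s=\vartheta$ gives (7). ∎

**5) Proof of Lemma 13.** We first show that every state $\omega$ satisfies

$$
D_{1+s}(\omega\|\sigma)\le D(\omega\|\sigma)+2s\Lambda^2\qquad\text{for }0<s\le1/\Lambda. \tag{12}
$$

Write $\omega=\sum_{\mu>0}\mu\Pi_\mu$ and $\sigma=\sum_\nu\nu Q_\nu$. As in [18], let $\ell$ take the value $\log(\mu/\nu)$ with probability $\mu\operatorname{Tr}[\Pi_\mu Q_\nu]$. Then

$$
\mathbb E\ell=D(\omega\|\sigma),\qquad \log\mathbb Ee^{s\ell}=sD_{1+s}(\omega\|\sigma),\qquad \ell\le\Lambda,\qquad \mathbb Ee^{-\ell}\le1.
$$

Since $\ell^2\le e^{-\ell}$ when $\ell<0$, we get $\mathbb E\ell^2\le\Lambda^2+1\le2\Lambda^2$. Now (12) follows from $e^x\le1+x+x^2$ for $x\le1$.

Let $\Delta=R-\theta_{\mathsf{SL}}(\tau)$. If $\Delta\le0$, there is nothing to prove. Otherwise $0<\Delta\le\Lambda$, and we set

$$
\delta=\frac\Delta{2\Lambda},\qquad s=\frac\Delta{8\Lambda^2}.
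$$

For $z\in[1-\delta,1]$, let $\omega_z=z\hat\tau+(1-z)\tau_A\otimes\tau_B$. The function $D(\cdot\|\sigma)$ is convex and at most $\Lambda$, so $D(\omega_z\|\sigma)\le R-\Delta/2$. By (12), $D_{1+s}(\omega_z\|\sigma)\le R-\Delta/4$.

Dropping the nonpositive integral in (7), which leaves the bound of [5], we obtain

$$
\log p_T(\omega_z)\le-\frac{s}{1+s}\cdot\frac{n\Delta}4\le-\frac{n\Delta^2}{64\Lambda^2}.
$$

Lemma 11 then gives $p_T(\tau)^2\le16\exp\big(-n\Delta^3/(128\pi\Lambda^3)\big)$, which is (8). ∎

## V. Concluding Remarks

For a full-rank alternative, zero-rate quantum messages attain the minimum-divergence formula exactly when the cocycle of the information projection splits between the two parties. Shared entanglement and interaction do not enlarge this set of states. The product case of [1] and the classical case of [2], [3] are two instances of this one condition.

Three questions remain open here. The first is the value of the exponent when the criterion fails, for which Theorem 2 gives only an upper bound. The second is the exact criterion for classical messages beyond CQ states. Example 7 shows that it must involve inequalities as well as algebraic identities, since there it depends on the sign of $J$. The third is the extension to three or more parties, where the bipartite Cauchy–Schwarz step in Lemma 11 would need a replacement.

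## Appendix: Proof of Lemma 10

*Optimality condition.* Every state in $\mathcal D(\tau)$ is supported within $P$. Let $\pi=\tau_A\otimes\tau_B$ and $\tau_\eta=(1-\eta)\tau+\eta\pi$. For $0<\eta<1$,

$$
\frac{d}{d\eta}D(\tau_\eta\|\sigma)=D(\pi\|\sigma)-D(\tau\|\sigma)+D(\tau\|\tau_\eta)-D(\pi\|\tau_\eta).
$$

Here $D(\tau\|\tau_\eta)\le-\log(1-\eta)$. If the support of $\tau$ is smaller than $P$, then $D(\pi\|\tau_\eta)\to\infty$ as $\eta\downarrow0$. The derivative then tends to $-\infty$, so $\tau$ is not the minimizer.

If $\tau$ has support $P$, then it lies in the relative interior of $\mathcal D(\tau)$. By convexity, it is the minimizer exactly when $\log\tau-P(\log\sigma)P$ is orthogonal to all Hermitian operators supported on $P$ whose two partial traces vanish. The orthogonal complement of that space consists of the operators $H_A\otimes P_B+P_A\otimes H_B$.

*Upper semicontinuity.* Let $\tau^{(k)}\to\tau$. The operators $(\tau^{(k)}_A)^{1/2}\tau_A^{-1/2}$ converge to $P_A$. Divide each by the larger of $1$ and its norm, to obtain contractions $X_k\to P_A$ with $X_k\tau_AX_k^\dagger\le\tau_A^{(k)}$. Define $Y_k$ on $B$ in the same way. Then

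$$
\omega^{(k)}=(X_k\otimes Y_k)\,\hat\tau\,(X_k\otimes Y_k)^\dagger\to\hat\tau.
$$

The deficits $\tau^{(k)}_A-\omega^{(k)}_A$ and $\tau^{(k)}_B-\omega^{(k)}_B$ are positive semi-definite and have the same trace $\eta_k\to0$. If $\eta_k>0$, add their tensor product, divided by $\eta_k$, to $\omega^{(k)}$. This gives states in $\mathcal D(\tau^{(k)})$ that converge to $\hat\tau$. Since $\sigma>0$, the function $D(\cdot\|\sigma)$ is continuous. Hence $\limsup_k\theta_{\mathsf{SL}}(\tau^{(k)})\le\theta_{\mathsf{SL}}(\tau)$. ∎
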